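# A Short Proof of the Semismoothness of Löwner's Operator in Euclidean Jordan Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun and Sun proved that Löwner's operator on a Euclidean Jordan algebra is semismooth, or $\gamma$-order semismooth with $0<\gamma\le1$, at a point exactly when the underlying scalar function has the same property at the eigenvalues of that point. In particular, the metric projection onto a symmetric cone is strongly semismooth. We give a short proof of this theorem. At the origin it follows by differentiating along rays, and every other point is sent to the origin by its minimal polynomial. The proof does not assume the symmetric matrix case, and it uses no Peirce decomposition, eigenvector perturbation or divided difference formula. The corresponding results for eigenvalues and for gradients of spectral functions are obtained as consequences.

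## 1 Introduction

This paper concerns the maps obtained by applying a scalar function to the eigenvalues of an element of a Euclidean Jordan algebra. We begin with the few facts about these algebras that will be used, all taken from Faraut and Korányi [8].

A *Euclidean Jordan algebra* is a finite-dimensional real vector space $\mathbb V$ with a commutative bilinear product and a unit $e$, such that $x\cdot(x^2\cdot y)=x^2\cdot(x\cdot y)$ and such that some inner product is *associative*, meaning $\langle x\cdot y,z\rangle=\langle y,x\cdot z\rangle$. The real symmetric matrices with $X\cdot Y=(XY+YX)/2$ are the basic example. We write $r$ for the rank of $\mathbb V$ and do not assume that $\mathbb V$ is simple. A *Jordan frame* consists of primitive idempotents $c_1,\dots,c_r$ with sum $e$ and with $c_i\cdot c_j=0$ for $i\ne j$.

**Theorem 1** ([8, Theorem III.1.2]) *Every $x\in\mathbb V$ equals $\sum_{j=1}^r u_jc_j$ for some Jordan frame and some $u\in\mathbb R^r$. The numbers $u_j$ are determined by $x$ up to order, and $\operatorname{tr}(x)=\sum_j u_j$.*

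These numbers are the *eigenvalues* of $x$. We denote their set by $\sigma(x)$ and their nonincreasing arrangement by $\lambda(x)\in\mathbb R^r$. We use the associative inner product $\langle x,y\rangle=\operatorname{tr}(x\cdot y)$ [8, Propositions II.4.3 and III.1.5], for which every Jordan frame is orthonormal. The symmetric cone $\mathcal K=\{y^2:y\in\mathbb V\}$ is self-dual [8, Theorem III.2.1]. In particular, $\langle c,d\rangle\ge0$ for any idempotents $c$ and $d$.

For a real function $\phi$ whose domain contains $u_1,\dots,u_r$, *Löwner's operator* is given by

$$\phi_{\mathbb V}\Big(\sum_{j=1}^r u_jc_j\Big):=\sum_{j=1}^r\phi(u_j)c_j. \tag{1}$$

With $x=\sum_j u_jc_j$, the right side equals $q(x)$ for any polynomial $q$ that agrees with $\phi$ on $\sigma(x)$. It therefore depends on neither the frame nor its order. For $\phi(t)=t_+=\max(t,0)$ we write $x_+$. The elements $x_+$ and $x_+-x$ lie in $\mathcal K$ and are orthogonal, so $x_+$ is the metric projection of $x$ onto $\mathcal K$.

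The theorem we reprove is that $\phi_{\mathbb V}$ is ($\gamma$-order) semismooth at $x$ if and only if $\phi$ is so at every eigenvalue of $x$ [23, Theorem 17]. It includes the strong semismoothness of $x\mapsto x_+$ [23, Proposition 15]. Sun and Sun use the Peirce decomposition to reduce these statements to the symmetric matrix case, which they quote from [4, 22]. The proofs of that case rest on explicit derivative formulas and on perturbation estimates for eigenvectors. For further work on matrices, see [6, 7, 19, 21]. Semialgebraic geometry shows that the projection is semismooth of some positive order at each point [2], but order one can fail for projections onto other semialgebraic convex cones [3].

Our proof has two steps. First, all points of a ray issuing from $0$ share a Jordan frame, so the theorem at $x=0$ is a statement about scalars. Second, if $p$ is the minimal polynomial of $x$ and $m$ is its degree, then solving a Vandermonde system gives scalar functions $\psi_k$ with

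$$\phi_{\mathbb V}(y)=\sum_{k=0}^{m-1}y^k\cdot(\psi_k)_{\mathbb V}\big(p(y)\big)\qquad\text{for all } y \text{ near } x. \tag{2}$$

Since $p(x)=0$, the chain rule reduces the general case to the first step.

Representations of the form (2) are the basis of Nevanlinna's multicentric calculus [16, 17], where they serve to define and estimate functions of operators. The idea of studying a nonsmooth function through a smooth map that sends the base point to zero appears in Shapiro [20]. Our contribution is the observation that these two ideas, applied with the minimal polynomial, prove the semismoothness theorem.

Section 2 collects three elementary tools. Section 3 proves the theorem. Section 4, which is not needed for that proof, treats eigenvalues and spectral functions. Section 5 contains closing comments.

## 2 Three Elementary Tools

### 2.1 Semismooth Maps

Let $\Phi$ be a map between finite-dimensional inner product spaces that is Lipschitz near $x$. For $y$ near $x$, Clarke's generalized Jacobian $\partial\Phi(y)$ is the convex hull of all limits of $\Phi'(y_k)$, where $y_k\to y$ through points of differentiability.

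**Definition 2** *Let $\gamma\in[0,1]$ and let $\Phi$ be Lipschitz near $x$. Consider the estimate*

$$\|\Phi(y)-\Phi(x)-W(y-x)\|\le C\|y-x\|^{1+\gamma}\qquad\text{for all } W\in\partial\Phi(y). \tag{3}$$

*For $\gamma>0$, the map $\Phi$ is $\gamma$-order G-semismooth at $x$ if, for some $C>0$, (3) holds for all $y$ near $x$. For $\gamma=0$ we require this for every $C>0$, on a neighborhood depending on $C$. If $\Phi$ is also directionally differentiable at $x$, it is $\gamma$-order semismooth at $x$.*

Order $0$ is ordinary semismoothness [15, 18]. Order $1$ is *strong* semismoothness, and it implies every lower order. From now on $\gamma\in[0,1]$ is fixed. A statement containing "(G-)" holds both with the prefix throughout and without it throughout.

The following rules are standard; see [9, 15, 22]. We include their proof.

**Lemma 3**

(i) *In Definition 2 it suffices to check (3) at points $y$ where $\Phi$ is differentiable, with $W=\Phi'(y)$.*

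(ii) *If $\Phi$ and $\Psi$ are $\gamma$-order (G-)semismooth at $x$ and $\Phi(x)$, respectively, then $\Psi\circ\Phi$ is $\gamma$-order (G-)semismooth at $x$.*

(iii) *Maps of class $C^2$ are strongly semismooth. Tuples, sums and bilinear products of maps that are $\gamma$-order (G-)semismooth at $x$ have the same property.*

**Proof.** (i) On an open neighborhood of $x$, the inequality in (3) is preserved under limits in $(y,W)$ and convex combinations in $W$.

(ii) Let $\kappa$ be a local Lipschitz constant for both maps, let $C$ serve in (3) for both, and let $h=y-x$ be small. Clarke's chain rule for locally Lipschitz maps [5, Corollary to Theorem 2.6.6] states that

$$\partial(\Psi\circ\Phi)(y)h\subseteq\operatorname{conv}\{ABh: A\in\partial\Psi(\Phi(y)),\ B\in\partial\Phi(y)\}.$$

With $\Delta=\Phi(y)-\Phi(x)$ we have

$$\Psi(\Phi(y))-\Psi(\Phi(x))-ABh=\big[\Psi(\Phi(y))-\Psi(\Phi(x))-A\Delta\big]+A\big[\Delta-Bh\big].$$

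The norm of the right side is at most $C(\kappa^{1+\gamma}+\kappa)\|h\|^{1+\gamma}$, which gives (3) for $\Psi\circ\Phi$. Directional differentiability is inherited because $\Psi(\Phi(x+th))=\Psi(\Phi(x)+t\Phi'(x;h))+o(t)$ as $t\downarrow0$.

(iii) The first assertion follows from Taylor's formula. Tuples are handled componentwise by (i). Sums and products are polynomial maps applied to tuples, so (ii) applies. $\square$

### 2.2 Lipschitz Continuity

For matrices, the next computation goes back to Hoffman and Wielandt [10], and the bound in part (ii) can be found in Kittaneh [11].

Let $y=\sum_i u_ic_i$ and $z=\sum_j v_jd_j$ be expansions in two Jordan frames, and put $w_{ij}=\langle c_i,d_j\rangle\ge0$. Each frame sums to $e$, so every row and column of $(w_{ij})$ sums to $1$. Hence

$$\|y-z\|^2=\sum_iu_i^2+\sum_jv_j^2-2\sum_{i,j}w_{ij}u_iv_j=\sum_{i,j}w_{ij}(u_i-v_j)^2. \tag{4}$$

**Lemma 4** *Let $y,z\in\mathbb V$.*

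(i) *Every eigenvalue of $y$ is within $\|y-z\|$ of an eigenvalue of $z$.*

(ii) *If $\psi$ is $\kappa$-Lipschitz on $\sigma(y)\cup\sigma(z)$, then $\|\psi_{\mathbb V}(y)-\psi_{\mathbb V}(z)\|\le\kappa\|y-z\|$.*

**Proof.** The terms of (4) with a fixed $i$ add up to at least $\min_j(u_i-v_j)^2$, which proves (i). For (ii), apply (4) also to $\psi_{\mathbb V}(y)$ and $\psi_{\mathbb V}(z)$. The weights are the same, so the two sums can be compared term by term. $\square$

### 2.3 A Polynomial Change of Variable

The last tool involves only functions of one real variable. It is a local form of Nevanlinna's representation [17, Proposition 2.1], written in the monomial basis.

**Lemma 5** *Let $\mu_1,\dots,\mu_m$ be distinct real numbers and let $p(t)=\prod_{i=1}^m(t-\mu_i)$. Suppose that $\phi$ is $\gamma$-order (G-)semismooth at each $\mu_i$. Then there are functions $\psi_0,\dots,\psi_{m-1}$, each $\gamma$-order (G-)semismooth at $0$, such that*

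$$\phi(t)=\sum_{k=0}^{m-1}t^k\,\psi_k(p(t)) \tag{5}$$

*for all $t$ in a neighborhood of $\{\mu_1,\dots,\mu_m\}$.*

**Proof.** We have $p'(\mu_i)\neq0$. Thus, for small $\delta>0$, there are disjoint open intervals $I_i\ni\mu_i$ such that $p:I_i\to(-\delta,\delta)$ has a smooth inverse $\tau_i$. For $|s|<\delta$, define the numbers $\psi_k(s)$ by the linear system

$$\sum_{k=0}^{m-1}\tau_i(s)^k\,\psi_k(s)=\phi(\tau_i(s)),\qquad i=1,\dots,m.$$

Its matrix is a Vandermonde matrix with distinct nodes, so its inverse exists and is smooth in $s$. Each $\psi_k$ is therefore a combination of the functions $\phi\circ\tau_i$ with smooth coefficients. By Lemma 3 it is $\gamma$-order (G-)semismooth at $0$. For $t\in I_i$, the $i$th equation at $s=p(t)$ is (5). $\square$

## 3 Löwner's Operator and the Metric Projection

We first treat the origin.

**Lemma 6** *If $\psi$ is $\gamma$-order (G-)semismooth at $0\in\mathbb R$, then $\psi_{\mathbb V}$ is $\gamma$-order (G-)semismooth at $0\in\mathbb V$.*

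**Proof.** By Lemma 4, $\psi_{\mathbb V}$ is defined and Lipschitz near $0$. Along the ray through $z=\sum_ju_jc_j$, definition (1) reads

$$\psi_{\mathbb V}(sz)=\sum_j\psi(su_j)c_j. \tag{6}$$

If $\psi$ is directionally differentiable at $0$, the right derivative of (6) at $s=0$ exists, so $\psi_{\mathbb V}$ is directionally differentiable at $0$.

Now let $z$ be a point near $0$ at which $\psi_{\mathbb V}$ is differentiable. Then $\psi$ is differentiable at each $u_j$, because $\psi(u_j+t)=\langle c_j,\psi_{\mathbb V}(z+tc_j)\rangle$. Differentiating (6) at $s=1$ gives $\psi_{\mathbb V}'(z)z=\sum_j\psi'(u_j)u_jc_j$. Therefore

$$\psi_{\mathbb V}(z)-\psi_{\mathbb V}(0)-\psi_{\mathbb V}'(z)z=\sum_j\big[\psi(u_j)-\psi(0)-\psi'(u_j)u_j\big]c_j.$$

Since $|u_j|\le\|z\|$, estimate (3) for $\psi$ bounds the absolute value of the $j$th bracket by $C\|z\|^\gamma|u_j|$. The frame is orthonormal, so the sum has norm at most $C\|z\|^{1+\gamma}$, with the same constant $C$. Lemma 3(i) completes the proof. $\square$

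**Theorem 7** *Let $\mathbb V$ be a Euclidean Jordan algebra, $x\in\mathbb V$, $\phi:\mathbb R\to\mathbb R$ and $\gamma\in[0,1]$. Then $\phi_{\mathbb V}$ is $\gamma$-order (G-)semismooth at $x$ if and only if $\phi$ is $\gamma$-order (G-)semismooth at every eigenvalue of $x$.*

**Proof.** "$\Longleftarrow$" Apply Lemma 5 with $\{\mu_1,\dots,\mu_m\}=\sigma(x)$, so that $p(x)=0$. Let $y=\sum_ju_jc_j$ be near $x$. By Lemma 4(i), identity (5) holds at every $t=u_j$. Multiply it by $c_j$ and sum over $j$. Since $y^k=\sum_ju_j^kc_j$ and $p(y)=\sum_jp(u_j)c_j$, the result is

$$\phi_{\mathbb V}(y)=\sum_{k=0}^{m-1}y^k\cdot(\psi_k)_{\mathbb V}(p(y)).$$

The maps $y\mapsto y^k$ and $y\mapsto p(y)$ are polynomial. By Lemma 6, each $(\psi_k)_{\mathbb V}$ is $\gamma$-order (G-)semismooth at $p(x)=0$. The claim now follows from Lemma 3.

"$\Longrightarrow$" Write $x=\sum_j\lambda_j(x)d_j$ in a Jordan frame, and apply Lemma 3 to

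$$\phi(t)=\big\langle d_j,\ \phi_{\mathbb V}\big(x+(t-\lambda_j(x))d_j\big)\big\rangle.\qquad\square$$

**Corollary 8** *The metric projection $x\mapsto x_+$ onto $\mathcal K$ is strongly semismooth at every point of $\mathbb V$.*

**Proof.** The function $\phi(t)=t_+$ is Lipschitz, and it is affine near each $t\ne0$. At $0$ it has one-sided derivatives, and $\phi(t)-\phi(0)-\phi'(t)t=0$ for all $t\neq0$. So $\phi$ is strongly semismooth everywhere, and Theorem 7 applies. $\square$

**Remark 9** *Without the prefix "G-", Theorem 7 is [23, Theorem 17], with $\gamma=0$ giving its assertion on ordinary semismoothness. Corollary 8 is [23, Proposition 15]. The symmetric matrix results of [4, 22], which are inputs in [23], are special cases here. The only comparison of two Jordan frames in the whole proof is the identity (4).*

## 4 Eigenvalues and Spectral Functions

We now deduce the semismoothness results of [23] for eigenvalues and spectral functions from Section 3.

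**Proposition 10** *The map $\lambda:\mathbb V\to\mathbb R^r$ is $1$-Lipschitz and strongly semismooth everywhere.*

**Proof.** Take $u=\lambda(y)$ and $v=\lambda(z)$ in (4). By Birkhoff's theorem, the doubly stochastic matrix $(w_{ij})$ is a convex combination of permutation matrices. By the rearrangement inequality, $\sum_i(u_i-v_{\pi(i)})^2$ is smallest when the permutation $\pi$ is the identity. Hence $\|\lambda(y)-\lambda(z)\|\le\|y-z\|$, as in [10].

Since $\lambda(sz)=s\lambda(z)$ for $s\ge0$, we have $\lambda'(0;z)=\lambda(z)$, and $\lambda'(z)z=\lambda(z)$ wherever $\lambda$ is differentiable. Thus $\lambda$ is strongly semismooth at $0$.

For general $x$, fix $\mu\in\sigma(x)$, and let $a,\dots,b$ be the indices $j$ with $\lambda_j(x)=\mu$. Choose $\varepsilon>0$ such that distinct eigenvalues of $x$ differ by more than $2\varepsilon$. Put $\theta(t)=t-\mu$ for $|t-\mu|<\varepsilon$ and $\theta(t)=0$ otherwise. Then $\theta_{\mathbb V}(x)=0$, and $\theta_{\mathbb V}$ is strongly semismooth at $x$ by Theorem 7. Hence $\nu:=\lambda\circ\theta_{\mathbb V}$ is strongly semismooth at $x$.

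For $\|y-x\|<\varepsilon$, the entries of $\nu(y)$ are the numbers $\lambda_j(y)-\mu$ with $a\le j\le b$, together with zeros. The positive entries come first and the negative entries come last, so

$$\lambda_j(y)=\mu+\max\{\nu_{j-a+1}(y),0\}+\min\{\nu_{r-b+j}(y),0\},\qquad a\le j\le b.$$

By Lemma 3, each $\lambda_j$ is strongly semismooth at $x$. $\square$

Let $\Omega\subseteq\mathbb R^r$ be open and invariant under permutations of the coordinates. Call $g:\Omega\to\mathbb R^r$ *symmetric* if $g(Pu)=Pg(u)$ for every permutation matrix $P$. For such $g$ and $u\in\Omega$, set

$$g_{\mathbb V}\Big(\sum_ju_jc_j\Big):=\sum_jg_j(u)c_j.$$

Since $u_i=u_j$ implies $g_i(u)=g_j(u)$, the interpolation argument after (1) shows that $g_{\mathbb V}$ is well defined. For matrices, these are the spectral operators of [6, 7]. We express them through the projection by means of McShane's Lipschitz extension formula [14].

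**Theorem 11** *Let $g:\Omega\to\mathbb R^r$ be symmetric and let $\lambda(x)\in\Omega$. Then $g_{\mathbb V}$ is $\gamma$-order (G-)semismooth at $x$ if and only if $g$ is $\gamma$-order (G-)semismooth at $\lambda(x)$.*

**Proof.** "$\Longleftarrow$" We claim that, on a small ball centered at $\lambda(x)$, there is a constant $\kappa$ with $|g_i(u)-g_j(u)|\le\kappa|u_i-u_j|$ for all $i,j$. If $\lambda_i(x)\ne\lambda_j(x)$, this holds because $g$ is bounded and $|u_i-u_j|$ stays away from zero. Otherwise the transposition $P$ of $i$ and $j$ preserves the ball, and the claim is the Lipschitz bound for $g$ at the points $u$ and $Pu$. Consequently, on this ball,

$$g_i(u)=\min_{1\le j\le r}\{g_j(u)+\kappa|u_i-u_j|\}. \tag{7}$$

For $z,w\in\mathbb V$, put $|z|=2z_+-z$ and $z\wedge w=z-(z-w)_+$. Both operations are strongly semismooth everywhere by Corollary 8. On the span of any one Jordan frame, they are the coordinatewise absolute value and minimum. So for $y$ near $x$, (7) gives

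$$g_{\mathbb V}(y)=\bigwedge_{j=1}^r\Big(g_j(\lambda(y))\,e+\kappa\,\big|y-\lambda_j(y)e\big|\Big),$$

where $\wedge$ is applied from left to right. Proposition 10 and Lemma 3 finish the argument.

"$\Longrightarrow$" Write $x=\sum_i\lambda_i(x)d_i$ in a Jordan frame, and apply Lemma 3 to $g_j(u)=\langle d_j,g_{\mathbb V}(\sum_iu_id_i)\rangle$. $\square$

**Corollary 12** *Let $f:\mathbb R^r\to(-\infty,\infty]$ be invariant under permutations of the coordinates. Then $\nabla(f\circ\lambda)$ exists near $x$ and is $\gamma$-order (G-)semismooth at $x$ if and only if $\nabla f$ exists near $\lambda(x)$ and is $\gamma$-order (G-)semismooth at $\lambda(x)$.*

**Proof.** With $d_i$ as above, $f(u)=(f\circ\lambda)(\sum_iu_id_i)$. Under either hypothesis, $f$ is therefore differentiable on a permutation-invariant open set $\Omega\ni\lambda(x)$, and $g=\nabla f$ is symmetric there. By Theorem 11, it suffices to show that $\nabla(f\circ\lambda)(y)=g_{\mathbb V}(y)$ whenever $u=\lambda(y)\in\Omega$.

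Choose a polynomial $q$ with $q'(u_j)=g_j(u)$ for all $j$. The function $v\mapsto f(v)-\sum_jq(v_j)$ has derivative zero at $u$. Since $\lambda$ is Lipschitz, the function $z\mapsto f(\lambda(z))-\operatorname{tr}q(z)$ has derivative zero at $y$.

Let $\mathcal L(y)$ denote multiplication by $y$. The derivative of $z\mapsto z^k$ at $y$ in the direction $h$ is $\sum_{i=0}^{k-1}\mathcal L(y)^i(h\cdot y^{k-1-i})$. By associativity of the inner product, each term has trace $\langle y^{k-1},h\rangle$. Thus the gradient of $\operatorname{tr}q(\cdot)$ at $y$ is $q'(y)=g_{\mathbb V}(y)$, as required. $\square$

**Remark 13** *The semismoothness in Proposition 10 is [23, Proposition 10(iv)], and the Lipschitz bound is in Baes [1]. The gradient formula in the last proof is due to Lewis [13] for matrices and to [1, 23] for Jordan algebras. The device of subtracting an interpolating polynomial was used by Korányi [12]. With the prefix "G-", Corollary 12 is [23, Theorem 27]. Without it, the corollary extends the matrix result of Qi and Yang [19] to Euclidean Jordan algebras, a step that was left undecided in [23, Remark 28].*

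## 5 Conclusions

The semismoothness of Löwner's operator follows from a computation along rays at the origin and a polynomial change of variable. The results for eigenvalues and for gradients of spectral functions then follow by composition. The argument never computes the full Jacobian of $\phi_{\mathbb V}$. For that formula, and for the Hessian of a spectral function, the reader should consult [23]. We end with a question.

**Question.** It is asked in [3], following [23], whether the metric projection onto every homogeneous cone is strongly semismooth. At the origin this holds for any closed convex cone, by positive homogeneity. Do homogeneous cones admit a substitute for (2) that reduces the other points to this case?
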